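\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1.} \textit{(#2.)}\ }
\DeclareMathOperator{\Tr}{Trace}

\begin{document}

\title[Three-Particle Consensus-Based Optimization in Hilbert Spaces]
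{Almost Sure Global Convergence of Three-Particle Consensus-Based Optimization in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, in an infinite-dimensional Hilbert space, Consensus-Based Optimization (CBO) with three particles and fixed parameters converges almost surely to the exact global minimizer of a non-convex objective. The objective is a coercive quadratic form plus a smooth compact perturbation, with a unique nondegenerate global minimizer, and the swarm may start anywhere in general position. The scheme uses independent trace-class noises, a full drift step and zero temperature. Its noise intensity lies in an explicit interval that does not depend on the objective. The phenomenon is specific to infinite dimension: every Galerkin truncation of the same scheme can be trapped by a local minimizer. We also determine the rate of convergence. For covariance eigenvalues $k^{-2}$ and regular data, the energy gap after $n$ steps is of exact order $n^{-1/2}$. Finally, we obtain a high-probability estimate of the joint optimization and Galerkin error, whose constant is independent of time and of the discretization, and which persists at low positive temperature.
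\end{abstract}

\subjclass[2020]{65C35, 90C56, 90C26, 60G15}
\keywords{Consensus-Based Optimization, infinite-dimensional optimization, finite-particle convergence, premature consensus, sharp rates}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a derivative-free method for non-convex minimization. Each particle of a swarm drifts toward a consensus point, which favors low energies, and receives a random perturbation proportional to its distance from that point. Exploration therefore stops when the swarm collapses, whether or not a minimizer has been found. Convergence theorems avoid this premature consensus by letting the number of particles grow with the required accuracy \cite{FKR,BRV}, or by changing the model so that the noise does not vanish \cite{BDP,FHKM}.

\paragraph{\textbf{Time-discrete CBO}}
Ha, Jin and Kim \cite{HJK} proved consensus and error estimates for a finite swarm with common noise and well-prepared data. Byeon, Ha and Won \cite{BHW} studied independent noises at zero temperature, where the consensus point is the best particle. In $\mathbb R^d$ they showed that, almost surely, either the swarm reaches consensus or its best value tends to the infimum. Their lower bound on the probability of success comes from the chance that some \emph{initial} particle is already nearly optimal.

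\paragraph{\textbf{CBO in Hilbert spaces}}
Function-space versions of CBO were proposed in \cite{KT,HK}, and \cite{HK} proves mean-field convergence when the minimizer lies in a finite-dimensional active subspace. Our starting point is the paper of Herty, Huang and Kouhkouh \cite{HHK} on a finite swarm driven by a common trace-class noise. They prove consensus uniformly in the Galerkin dimension. For sufficiently concentrated initial data, they also bound the essential infimum of the limiting energy, which controls the most favorable runs. Among their open directions are particle-dependent noise, genuinely infinite-dimensional problems, the choice of the covariance spectrum, and a joint estimate of the optimization and discretization errors.

\paragraph{\textbf{The present work}}
We ask whether a fixed swarm can solve the untruncated problem
\[
\text{Find } x^*\in\operatorname*{argmin}_{x\in H}\En(x),\qquad \dim H=\infty .
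\]
We take the scheme of \cite{HHK} with independent noises, drift step $\lambda h=1$ and inverse temperature $\alpha=\infty$:
\[
X^i_{n+1}=\m_n+\|X^i_n-\m_n\|\,Z^i_n,\qquad \m_n=\text{the best of }X^1_n,\dots,X^N_n .
\]
The $Z^i_n$ are independent copies of a centered Gaussian vector $Z$, whose covariance has eigenpairs $(b_k,\phi_k)$. The choice $\lambda h=1$ also appears in \cite{RKGF}. Suppose that $N\ge3$ and
\begin{equation}\label{eq:window}
-\kappa_N<\E\log\|Z\|<0<\log\E\|Z\|,\qquad
\kappa_N:=(1-2^{1-N})\,\frac{N-2}{N-1}\,\log\sqrt2 .
\end{equation}
Under Assumption \ref{ass} we prove that $\m_n\to x^*$ almost surely. The energy gap is bounded in probability by a multiple of
\begin{equation}\label{eq:rho}
\rho(n):=\sum_{k\ge1}\frac{\ip{\m_0-x^*}{\phi_k}^2+b_k}{1+nb_k},
\end{equation}
and a matching lower bound holds under a mild condition on $\rho$. To our knowledge, exact global convergence of a fixed CBO swarm was not previously known in infinite dimension.

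\paragraph{\textbf{Convergence analysis}}
Let $R_n$ be the radius of the swarm. The proof of global convergence rests on three facts.

First, because $\E\|Z\|>1$, either $\sum_nR_n<\infty$ or the radius returns to a macroscopic size infinitely often. Second, a small swarm on a slope expands, so a swarm can collapse only at a critical point. Third, if $\sum_nR_n<\infty$, then the limit is \emph{not} a critical point. Indeed, an accepted step deposits noise in infinitely many modes, and a path of finite length cannot remove it.

Hence the swarm never stops making macroscopic excursions, and one of them finds the basin of $x^*$. The third fact is the one that fails in finite dimension.

\paragraph{\textbf{Related ideas}}
Large excursions of multiplicative recursions go back to Kesten \cite{Kes}, and their role in exploration is discussed in \cite{HM}. Premature convergence of self-adaptive search is treated in \cite{Rud}. Our local analysis borrows the idea of a potential that penalizes a badly scaled step size from the theory of evolution strategies \cite{AAG,MFSA}, and the counting of good iterations from direct search \cite{GRVZ}. The two terms in \eqref{eq:rho} parallel the two regularities that govern noiseless least-squares stochastic gradient descent \cite{BBG}.

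\subsection{Main Contributions}
\begin{enumerate}
\item \textbf{Exact global convergence with three particles.} No parameter depends on the objective, the accuracy or the confidence level, and the initial swarm may lie inside the wrong basin (Theorem \ref{thm:main}).
\item \textbf{The sharp rate.} The energy gap has order $\rho(n)$ (Theorems \ref{thm:main} and \ref{thm:lower}). This identifies the best power-law spectrum for a given smoothness.
\item \textbf{A joint error estimate.} With high probability, the scheme with $M$ modes has error $O(\rho(n)+\|(I-P_M)x^*\|^2)$, where $P_M$ is the Galerkin projection (Theorem \ref{thm:galerkin}).
\item \textbf{The role of the hypotheses.} Local minimizers can trap the swarm in every finite dimension. They can also trap it in infinite dimension under the mean-square stability condition of \cite{HHK} (Proposition \ref{prop:trap}).
\end{enumerate}

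\subsection{Organization of the paper}
\textbf{Section \ref{sec:system}} defines the scheme. \textbf{Section \ref{sec:premature}} rules out premature consensus. \textbf{Section \ref{sec:global}} proves convergence and the rate. \textbf{Section \ref{sec:galerkin}} treats truncation and positive temperature, and \textbf{Section \ref{sec:examples}} gives examples. The standard facts (G1)--(G3) on Gaussian measures are recalled in Appendix \ref{app}.

\section{The Time-Discrete Particle System}\label{sec:system}

Let $H$ be a real Hilbert space with orthonormal basis $(\phi_k)_{k\ge1}$, and let $Q\phi_k=\beta_k\phi_k$, where $\beta_1\ge\beta_2\ge\dots>0$ and $\sum_k\beta_k<\infty$. Let $P_M$ be the orthogonal projection onto $V_M:=\operatorname{span}\{\phi_1,\dots,\phi_M\}$, with $P_\infty=I$. For a time step $h>0$ and a noise intensity $\sigma>0$, put
\[
\Sigma:=\sigma^2hQ,\qquad b_k:=\sigma^2h\beta_k,\qquad Z^i_n:=\sum_{k\ge1}\sqrt{b_k}\,\zeta^i_{n,k}\phi_k ,
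\]
with independent standard normal variables $\zeta^i_{n,k}$. We write $Z$ for a generic copy of $Z^i_n$, and $\Lambda:=\E\log\|Z\|$. The noises before time $n$ generate the $\sigma$-algebra $\F_n$.

\begin{definition}[Discrete-Time CBO Scheme]\label{def}
Let $M\in\mathbb N\cup\{\infty\}$, $\alpha\in(0,\infty]$ and $x^1,\dots,x^N\in H$. Set $X^i_0=P_Mx^i$ and
\[
X^i_{n+1}=X^i_n-\lambda h(X^i_n-\m_n)+\|X^i_n-\m_n\|P_MZ^i_n,\qquad
\m_n=\frac{\sum_je^{-\alpha\En(X^j_n)}X^j_n}{\sum_je^{-\alpha\En(X^j_n)}} .
\]
For $\alpha=\infty$, $\m_n$ is the particle of least energy, called the leader. Ties go to the smallest index.
\end{definition}

\emph{Throughout the paper $\lambda h=1$. Until Section \ref{sec:galerkin} we take $M=\alpha=\infty$.}

\begin{assumption}\label{ass}
The objective, the noise and the initial data satisfy the following.
\begin{enumerate}
\item $\En(x)=\frac12\ip{Ax}{x}+\Phi(Tx)$, where $A$ is bounded, self-adjoint and coercive, $T$ is a compact linear map from $H$ to a Banach space, and $\Phi$ is $C^2$ with bounded second derivative.
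\item There are $x^*\in H$ and $\mu>0$ such that $\En(x)-\En(x^*)\ge\mu\|x-x^*\|^2$ for all $x$.
\item $N\ge3$, condition \eqref{eq:window} holds, and $\log(1/\beta_k)=o(k)$.
\item The initial energies $\En(x^i)$ are distinct, and $\nabla\En(\m_0)\ne0$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rmk:ass}
The difference $\log\E\|Z\|-\Lambda$ is positive and independent of $\sigma$. Hence \eqref{eq:window} defines a nonempty open interval of values of $\sigma$, for every $Q$ and every $N\ge3$.

Nothing is assumed about the other critical points. If $\Phi$ is bounded below, then (2) holds as soon as the global minimizer is unique and its Hessian is injective. Indeed, this Hessian is a nonnegative injective compact perturbation of $A$, hence coercive, which gives (2) near $x^*$. The operator $A$ gives (2) at infinity. In between, a minimizing sequence converges weakly to $x^*$, and then in norm because $\ip{Ax_n}{x_n}\to\ip{Ax^*}{x^*}$.
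\end{remark}

Put $\En_{\min}:=\En(x^*)$, $\Lv:=\{\En\le\En(\m_0)+1\}$ and $G(x):=\|\Sigma^{1/2}\nabla\En(x)\|$. Let $L$ be a Lipschitz constant of $\nabla\En$. Constants $c,C>0$ may depend on $\En$, $\Sigma$, $N$ and $\Lv$, but not on time or on the current state.

\begin{lemma}[Consequences of Compactness]\label{lem:structure}
There are $\nu>0$ and $d\in\mathbb N$ such that
\begin{equation}\label{eq:garding}
D^2\En(x)[v,v]\ge\nu\|v\|^2-C\|P_dv\|^2\qquad\text{for all }x,v\in H.
\end{equation}
The set $\Lv$ is bounded and weakly sequentially compact. If $x_n\rightharpoonup x$ and $v_n\to v$, then $G(x_n)\to G(x)$ and $\En(x_n+v_n)-\En(x_n)\to\En(x+v)-\En(x)$.
\end{lemma}

\begin{proof}
Compactness gives $\|T(I-P_d)\|\to0$, whence \eqref{eq:garding}. If $x_n\rightharpoonup x$, then $Tx_n\to Tx$. This gives the last limit, the weak lower semicontinuity of $\En$, and $\nabla\En(x_n)\rightharpoonup\nabla\En(x)$. Finally, $\Sigma^{1/2}$ is compact, and $\Lv$ is bounded by Assumption \ref{ass}-(2).
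\end{proof}

We use the notation
\[
r^i_n:=\|X^i_n-\m_n\|,\quad R_n:=\max_ir^i_n,\quad e_n:=\m_n-x^*,\quad \Delta_n:=\En(\m_n)-\En_{\min},
\]
together with $g_n:=\nabla\En(\m_n)$ and $G_n:=G(\m_n)$. Let $J_n$ be the index of the leader at time $n+1$, called the winner of step $n$. Then
\[
\delta_n:=\m_{n+1}-\m_n=s_nZ_n^{J_n},\qquad s_n:=r_n^{J_n},\qquad r^i_{n+1}=\|r^i_nZ^i_n-\delta_n\| .
\]
The leader does not move. Hence $\Delta_n$ decreases to a limit $\Delta_\infty$, and $\m_n\in\Lv$.

By \eqref{eq:garding}, $\En$ is strictly convex along $\phi_{d+1}$. For $r>0$, neither $\En(x+rZ)$ nor $\ip{\nabla\En(x+rZ)}{\phi_{d+1}}$ therefore has atoms. Thus, almost surely, the energies of the particles stay distinct and $G_n>0$ for all $n$. For the same reason, Assumption \ref{ass}-(4) holds almost surely for independent Gaussian initial positions with any mean and covariance proportional to $Q$.

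In one-step estimates we drop the index $n$, write $r_i$ for $r^i_n$, mark time $n+1$ by a prime, and condition on $\F_n$.

\begin{remark}[Common Noise]
If all particles share the noise $Z_n$, then they lie on a segment of length $R_n\|Z_n\|$ starting at $\m_n$. For any $N$ and $\alpha$, the consensus point then travels at most $R_0\sum_n\prod_{k\le n}\|Z_k\|$. For $\Lambda<0$ this distance is finite and independent of $\En$, so Theorem \ref{thm:main} has no analogue for common noise.
\end{remark}

\section{Absence of Premature Consensus}\label{sec:premature}

Since $\Lambda<0$, we have $\E\|Z\|^p<1$ for all small $p>0$. We fix such a $p\le1/10$, small enough also for Lemma \ref{lem:slope}. The quantity $W_n:=\sum_i(r^i_n)^p$ satisfies
\begin{equation}\label{eq:W}
\E W'\le \E\|Z\|^p\,W+N\,\E\|\delta\|^p .
\end{equation}

\begin{lemma}[Dichotomy]\label{lem:dich}
Almost surely, either $\sum_nR_n<\infty$, or $(R_n)$ has an accumulation point in $(0,\infty)$.
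\end{lemma}

\begin{proof}
\step{1}{The radius grows in mean}
Choose $j$ with $r_j=R$, and let $\m+Y$ be the best new position among the particles $i\ne j$. The new leader is $\m+Y$ or $\m+RZ^j$. In both cases $R'\ge\|RZ^j-Y\|$. The vector $Z^j$ is symmetric and independent of $Y$, and $\|z-Y\|+\|z+Y\|\ge2\|z\|$. Since also $R'\le2R\max_i\|Z^i\|$, we obtain
\[
\E R'\ge R\,\E\|Z\|,\qquad \E R'^2\le CR^2 .
\]
Let $\varphi(x):=x\one_{\{x\le1\}}$, so that $\varphi(x)\ge x-x^2$. Because $\E\|Z\|>1$, there is $\eta\in(0,1)$ such that
\begin{equation}\label{eq:sub}
\E\varphi(R')-\varphi(R)\ge cR\one_{\{R\le1\}}\qquad\text{whenever }R\notin(\eta,1].
\end{equation}

\step{2}{Conclusion}
The steps $\delta_n$ are bounded, so \eqref{eq:W} gives $\sup_n\E W_n<\infty$. By Fatou's lemma, $\liminf_nR_n<\infty$ almost surely.

If $R_n\in(\eta,1]$ infinitely often, we are done. Otherwise, for some $k$, the time $\tau:=\inf\{n\ge k:R_n\in(\eta,1]\}$ is infinite. For fixed $k$, \eqref{eq:sub} gives
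\[
\E\sum_{k\le n<\tau}R_n\one_{\{R_n\le1\}}\le 1/c .
\]
Since $\PP(R_{n+1}>1\mid\F_n)\le CR_n^2$, there are almost surely only finitely many $n\in[k,\tau)$ with $R_n\le1<R_{n+1}$. On $\{\tau=\infty\}$ this leaves two cases. If eventually $R_n\le1$, then $\sum_nR_n<\infty$. If eventually $R_n>1$, then $\liminf_nR_n\in[1,\infty)$.
\end{proof}

For $\gamma\in(0,1)$ we measure the size of the swarm by
\[
S:=\max\{e^U,\gamma R\},\qquad U:=\frac1{N-1}\sum_{i\ne o}\log r_i ,
\]
where $o$ is the index of the leader. Note that $\gamma R\le S\le R$.

\begin{lemma}[Expansion on Slopes]\label{lem:slope}
There are $\gamma,\eta_0>0$ such that, for every small $p>0$ and some $q_0<1$,
\[
\E(S/S')^p\le q_0\qquad\text{whenever }R\le\eta_0G .
\]
For every state, $|\log(S'/S)|\le\log(2/\gamma)+\max_i|\log\|Z^i\||$.
\end{lemma}

\begin{proof}
The new swarm contains $\m$ and all the points $\m+r_iZ^i$. Whichever particle is declared the winner,
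\begin{equation}\label{eq:RR}
\tfrac12R\min_i\|Z^i\|\le R'\le2R\max_i\|Z^i\| .
\end{equation}
This proves the last claim.

The variables $\xi_i:=-\ip g{Z^i}/G$ are independent and standard normal. We first replace the winner by $\hat J:=\operatorname{argmax}_ir_i\xi_i$, and mark the resulting quantities by hats. Put $\pi_j:=\PP(\hat J=j)$, so that $\pi_o=2^{1-N}$. If $r_j\ge r_i>0$, exchanging $\xi_i$ and $\xi_j$ maps $\{\hat J=i\}$ into $\{\hat J=j\}$ up to a null set. Hence $\pi_j\ge\pi_i$.

\step{1}{Distances to the winner}
We claim that, for $i\ne j$ and $r_{ij}:=(r_i^2+r_j^2)^{1/2}$,
\begin{equation}\label{eq:pair}
\E[\log\hat r_i';\hat J=j]\ge\pi_j(\Lambda+\log r_{ij}).
\end{equation}
The vectors $Y:=(r_jZ^j-r_iZ^i)/r_{ij}$ and $\tilde Y:=(r_iZ^j+r_jZ^i)/r_{ij}$ are independent copies of $Z$. Put $\xi:=-\ip gY/G$ and $\tilde\xi:=-\ip g{\tilde Y}/G$. The event $\hat J=j$ reads
\[
\xi>0\quad\text{and}\quad (r_j^2\xi+r_ir_j\tilde\xi)/r_{ij}>r_l\xi_l\quad\text{for all }l\ne i,j .
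\]
Thus $\PP(\hat J=j\mid Y)=\one_{\{\xi>0\}}\pi(\xi)$ with $\pi$ nondecreasing. On this event $\hat r'_i=r_{ij}\|Y\|$. By (G2), the function $\psi(\xi):=\E[\log\|Y\|\mid\xi]$ is even and nondecreasing in $|\xi|$. Chebyshev's association inequality gives
\[
\E[\log\|Y\|;\hat J=j]=\tfrac12\E[\psi(|\xi|)\pi(|\xi|)]\ge\tfrac12\E\psi(|\xi|)\,\E\pi(|\xi|)=\Lambda\pi_j .
\]

\step{2}{The case $S=e^U$}
For $i,j\ne o$ we have $r_{ij}^2\ge2r_ir_j$, and $r_{oj}=r_j$. Therefore, for $j\ne o$,
\[
\frac1{N-1}\sum_{i\ne j}\log r_{ij}\ge U+\frac{N-2}{N-1}\log\sqrt2+\frac12(\log r_j-U).
\]
For $j=o$ the left-hand side equals $U$. Since $\pi_j$ increases with $r_j$, we have $\sum_{j\ne o}\pi_j(\log r_j-U)\ge0$. Summing \eqref{eq:pair} yields
\[
\E\log(\hat S'/S)\ge\E\hat U'-U\ge\Lambda+\kappa_N>0 .
\]

\step{3}{The case $S=\gamma R$}
Choose $j$ with $r_j=R$. Then $\pi_j\ge1/(2N)$, and \eqref{eq:pair} gives $\E[\hat U';\hat J=j]\ge\pi_j(\Lambda+\log R)$. On $\{\hat J\ne j\}$ we use $\hat S'\ge\gamma\hat R'$ and \eqref{eq:RR}. This gives
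\[
\E\log(\hat S'/S)\ge\frac{\log(1/\gamma)}{2N}-C,
\]
with $C$ independent of $\gamma$. We fix $\gamma$ so that the right-hand side is at least $1$.

\step{4}{The true winner}
We have $|\En(\m+r_iZ^i)-\En(\m)+Gr_i\xi_i|\le\frac L2r_i^2\|Z^i\|^2$. If $J\ne\hat J$, then for some $i\ne j$,
\[
\frac{|r_j\xi_j-r_i\xi_i|}{r_{ij}}\le\frac{LR}{2G}\big(\|Z^i\|^2+\|Z^j\|^2\big).
\]
The left-hand side is the modulus of a standard normal variable. Hence $\PP(J\ne\hat J)\to0$ as $R/G\to0$, uniformly in the state. The last claim of the lemma bounds both $\log(S'/S)$ and $\log(\hat S'/S)$ by a variable with all exponential moments. Thus $\E\log(S'/S)\ge c$ when $R/G$ is small. The inequality $e^{-x}\le1-x+x^2e^{|x|}$ now gives $\E(S/S')^p\le1-cp+Cp^2$.
\end{proof}

\begin{lemma}[Paths of Finite Length]\label{lem:rough}
Almost surely on $\{\sum_nR_n<\infty\}$, the sequence $\m_n$ converges to a point $\m_\infty$ with $\nabla\En(\m_\infty)\ne0$.
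\end{lemma}

\begin{proof}
\step{1}{The critical set is small}
Let $\mathcal C$ be the set of critical points in $\Lv$. Integrating \eqref{eq:garding} along a segment gives $\|x-y\|\le C\|P_d(x-y)\|$ for $x,y\in\mathcal C$. Hence, for each $K\in\mathbb N$, the set $\mathcal C$ has a $\sqrt{b_K}$-net with at most $Cb_K^{-d/2}=e^{o(K)}$ points.

\step{2}{Critical points are uncorrelated with the noise}
For $v\in H$ put
\[
[v]_K:=K^{-1/2}\big(b_k^{-1/2}\ip v{\phi_k}\big)_{k\le K}\in\mathbb R^K .
\]
By the law of large numbers, $[Z^i_n]_K\cdot[Z^j_l]_K$ tends almost surely to $1$ if $(n,i)=(l,j)$, and to $0$ otherwise. For deterministic $v$,
\[
\PP\big(|[Z]_K\cdot[v]_K|>\varepsilon|[v]_K|\big)\le2e^{-\varepsilon^2K/2}.
\]
Apply this to $v=x-\m_0$, with $x$ in the net, and use the Borel--Cantelli lemma. Replacing $x\in\mathcal C$ by a nearest point of the net changes $[x]_K$ by at most $K^{-1/2}$. Therefore, almost surely, for all $n,i$ and simultaneously for all $x\in\mathcal C$,
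\begin{equation}\label{eq:uncorr}
\sup_K|[x-\m_0]_K|<\infty\quad\Longrightarrow\quad[Z^i_n]_K\cdot[x-\m_0]_K\to0 .
\end{equation}

\step{3}{The limit remembers every accepted step}
The variables
\[
Y_n:=\max_i\Big(\|Z^i_n\|+\sup_K|[Z^i_n]_K|\Big)
\]
are identically distributed, and are integrable by the chi-square tail bound. Also $Y_n$ is independent of $\F_n$. Thus $\E\sum_nR_nY_n\one_{\{R_0+\dots+R_n\le a\}}\le a\,\E Y_0$ for every $a$, and $\sum_nR_nY_n<\infty$ almost surely on $\{\sum_nR_n<\infty\}$.

On this event $\m_\infty=\m_0+\sum_ns_nZ_n^{J_n}$ exists, and $\sup_K|[\m_\infty-\m_0]_K|<\infty$. Dominated convergence for the series gives
\[
[Z^{J_n}_n]_K\cdot[\m_\infty-\m_0]_K\longrightarrow s_n\qquad\text{for every }n .
\]
If $\m_\infty\in\mathcal C$, then \eqref{eq:uncorr} forces $s_n=0$ for all $n$. Then $\m_0=\m_\infty\in\mathcal C$, contrary to Assumption \ref{ass}-(4).
\end{proof}

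\begin{theorem}[No Premature Consensus]\label{thm:nopremature}
Under Assumption \ref{ass}, there is almost surely a subsequence along which $R_n$ converges in $(0,\infty)$ and $\m_n\rightharpoonup x^*$.
\end{theorem}

\begin{proof}
On $\{\sum_nR_n<\infty\}$, Lemma \ref{lem:rough} gives $G_n\to G(\m_\infty)>0$. Hence $R_n\le\eta_0G_n$ from some time $k$ on, while $S_n\to0$. For fixed $k$, consider $(S_k/S_n)^p$, $n\ge k$, stopped when this inequality first fails. By Lemma \ref{lem:slope} it is a nonnegative supermartingale, so it is almost surely bounded. It follows that $\PP(\sum_nR_n<\infty)=0$.

By Lemmas \ref{lem:dich} and \ref{lem:structure}, there is a subsequence with $R_n\to r\in(0,\infty)$ and $\m_n\rightharpoonup x$. Put $\mathcal D(y,a):=\E(\En(y)-\En(y+aZ))_+$. The particle of radius $R_n$ alone shows that
\[
\E[\Delta_n-\Delta_{n+1}\mid\F_n]\ge\mathcal D(\m_n,R_n).
\]
Thus $\sum_n\mathcal D(\m_n,R_n)<\infty$ almost surely. Lemma \ref{lem:structure} and Fatou's lemma give $\mathcal D(x,r)=0$. Since $Z$ has full support and $\En$ is continuous, $x$ is a global minimizer.
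\end{proof}

\section{Global Convergence to the Minimum}\label{sec:global}

We now pass from weak convergence of a subsequence to strong convergence with a rate. The function $\rho$ of \eqref{eq:rho}, extended to real arguments, decreases to $0$.

\begin{theorem}[Global Convergence]\label{thm:main}
Under Assumption \ref{ass}, $\|\m_n-x^*\|\to0$ almost surely, and $X^i_n\to x^*$ in probability for every $i$. Moreover, for every $\varepsilon>0$ there are an event $\Omega_\varepsilon$ of probability at least $1-\varepsilon$ and a constant $C_\varepsilon$ such that
\[
\E\big[\En(\m_n)-\En_{\min};\,\Omega_\varepsilon\big]\le C_\varepsilon\,\rho(n)\qquad\text{for all }n\ge0 .
\]
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:lower}
Suppose in addition that $\rho(j)\le C(t/j)^\vartheta\rho(t)$ for some $\vartheta\in(0,1)$ and all $1\le j\le t$. Then for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that
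\[
\liminf_{n\to\infty}\PP\big(\En(\m_n)-\En_{\min}\ge c_\varepsilon\,\rho(n)\big)\ge1-\varepsilon .
\]
\end{theorem}

\begin{remark}
By Theorems \ref{thm:nopremature} and \ref{thm:main}, $R_n\to0$ in probability, although $\limsup_nR_n>0$ almost surely. The excursions become rare but never cease.
\end{remark}

\subsection{One-step estimates}

\begin{lemma}[The Basin]\label{lem:basin}
There are $\eta,g_*>0$ such that the set $\Bs:=\{x\in\Lv:\|T(x-x^*)\|\le2\eta\}$ has the following properties. For $x\in\Bs$ and $x+v\in\Lv$,
\begin{equation}\label{eq:support}
\En(x+v)-\En(x)-\ip{\nabla\En(x)}v\ge\tfrac\mu2\|v\|^2 .
\end{equation}
If $x\in\Bs$ and $G(x)\le g_*$, then $\|T(x-x^*)\|\le\eta$.
\end{lemma}

\begin{proof}
For $x=x^*$ and any $v$, the left-hand side of \eqref{eq:support} is at least $\mu\|v\|^2$. Passing from $x^*$ to $x$ changes it by
\[
\int_0^1(1-s)\big(D^2\Phi(Tx+sTv)-D^2\Phi(Tx^*+sTv)\big)[Tv,Tv]\,ds .
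\]
The points $Tx^*+sTv$ with $\|v\|\le\operatorname{diam}\Lv$ lie in a compact set. By continuity of $D^2\Phi$, the modulus of the integral is at most $\frac\mu2\|v\|^2$ for small $\eta$.

If $x_n\in\Bs$ and $G(x_n)\to0$, then every weak limit point is a critical point in $\Bs$. By \eqref{eq:support} it equals $x^*$. Hence $Tx_n\to Tx^*$, which proves the second claim.
\end{proof}

\emph{In the rest of this subsection we assume $\m\in\Bs$.} Then
\begin{equation}\label{eq:basic}
\mu\|e\|^2\le\Delta\le\ip ge,\qquad \|g\|\le L\|e\|,\qquad G^2\le C\Delta .
\end{equation}
By \eqref{eq:support}, a particle of radius $r$ can improve on the leader only if
\begin{equation}\label{eq:success}
r\le\frac{2|\ip gZ|}{\mu\|Z\|^2}.
\end{equation}
Very large particles therefore rarely win. This motivates the effective step size
\[
\ell:=\sum_{i\ne o}\min\{r_i,\,G^3/r_i^2\}\le NG .
\]

\begin{lemma}[Steps and Descent]\label{lem:step}
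The following estimates hold.
\begin{enumerate}
\item For every bounded linear map $B$ from $H$ into a Hilbert space, $\E\|B\delta\|^2\le C\ell^2\,\E\|BZ\|^2$. In particular, $\E|G'^2-G^2|+\E\|\delta\|^2\le CG\ell$.
\item For every $K$ there is $c_K>0$ such that $\E[\Delta-\Delta']\ge c_KGr_i$ whenever $r_i\le KG$.
\item $\PP(G'\le\varepsilon G)\le C\sqrt\varepsilon$ for $0<\varepsilon\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:success}, (G1) and Markov's inequality, $\PP(J=i)\le C(G/r_i)^{12}$ for $i\ne o$. Thus $(\E r_J^4)^{1/4}\le C\ell$. Now use $\|B\delta\|\le r_J\max_i\|BZ^i\|$, the Cauchy--Schwarz inequality and (G1). The second assertion follows from $|G'-G|\le C\|\delta\|$ and $\ell\le NG$.

(2) We have $\Delta-\Delta'\ge r_iG(\xi_i-\frac{LK}2\|Z^i\|^2)_+$. Decompose $Z^i$ along $\xi_i$ as in (G2), and consider the event $\{\xi_i\in[a,2a],\ \|Z^\perp\|\le a\}$. On it $\|Z^i\|\le(1+2\sqrt{b_1})a$, so the bracket is at least $a/2$ for a small $a=a(K)$. By (G2), the event has probability at least $\PP(\xi_i\in[a,2a])\,\PP(\|Z\|\le a)>0$.

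(3) It suffices to bound $\PP(G(\m+rZ)\le\varepsilon G)$ for each $r>0$. This event requires $r\|Z\|\ge cG$, so its probability is at most $Cr/G$. It also requires $|\ip{\nabla\En(\m+rZ)}{\phi_{d+1}}|\le C\varepsilon G$. By \eqref{eq:garding}, this inner product has derivative at least $cr$ in the coordinate $\zeta_{d+1}$ of $Z$. So the probability is also at most $C\varepsilon G/r$. Take the geometric mean of the two bounds.
\end{proof}

\begin{lemma}[Summable Steps]\label{lem:energy}
Let $\Pi:=\sum_iG^2r_i/(G+r_i)$, so that $0\le\Pi\le NG^2$. There is $C_0$ such that $\Psi:=C_0\Delta+\Pi$ satisfies $\E\Psi'\le\Psi-G\ell$.
\end{lemma}

\begin{proof}
Both partial derivatives of $(G,r)\mapsto G^2r/(G+r)$ lie in $[0,2G]$. Replacing $(G',r_i')$ by $(G,r_i\|Z^i\|)$ therefore changes $\Pi'$ by at most $C(G+\|\delta\|)\|\delta\|$, whose mean is at most $CG\ell$. With $x_i:=r_i/G$, we get
\[
\E\Pi'-\Pi+G\ell\le G^2\sum_{i\ne o}\big[\chi(x_i)+C\min\{x_i,x_i^{-2}\}\big],\qquad
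\chi(x):=\frac1{1+x}-\E\frac1{1+x\|Z\|}.
\]
We have $\chi(x)\le x\,\E\|Z\|$. As $x\to\infty$, $x\chi(x)\to1-\E\|Z\|^{-1}\le1-e^{-\Lambda}<0$. Hence the bracket is at most $Cx_i$, and it is negative when $x_i$ exceeds some constant. By Lemma \ref{lem:step}-(2), the right-hand side is at most $C_0\E[\Delta-\Delta']$.
\end{proof}

\begin{lemma}[Self-Adaptation]\label{lem:adapt}
Let $\Gamma:=(G/S)^p+W/G^p$, so that $\Gamma\ge2$. There are $K_0,C_1>1$ and $q<1$ such that $\E\Gamma'\le C_1\Gamma$ always, and $\E\Gamma'\le q\Gamma$ if no radius lies in $[G/K_0,K_0G]$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:step} and $p\le1/10$, the variables $(G'/G)^{\pm p}$ are bounded in $L^4$. By \eqref{eq:RR}, so are $(S/S')^p$ and $W'/W$. Thus each of the two terms of $\Gamma$ grows in mean by at most a constant factor.

Suppose that no radius lies in $[G/K,KG]$, and write $o(1)$ for quantities that vanish as $K\to\infty$, uniformly in the state. Then $\ell\le NG/K$, so $\E|G'/G-1|^2\le C/K^2$. Together with the $L^4$ bound, this gives $(G'/G)^{\pm p}=1+o(1)$ in $L^2$.

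If $R<G/K$, then $W/G^p=o(1)$, and Lemma \ref{lem:slope} gives $\E(G'/S')^p\le(q_0+o(1))(G/S)^p$. If $R>KG$, then $(G/S)^p\le(\gamma K)^{-p}=o(1)$, and \eqref{eq:W} gives $\E[W'/G'^p]\le(\E\|Z\|^p+o(1))W/G^p$. Since $\Gamma\ge2$, any large $K$ serves as $K_0$.
\end{proof}

The rate depends on the modes that the swarm has not yet had time to correct. For $t\ge0$ we measure them by
\[
\|v\|_t^2:=\ip v{(I+t\Sigma)^{-1}v}\le\|v\|^2,\qquad \Theta(t):=\E\|Z\|_t^2=\sum_k\frac{b_k}{1+tb_k}.
\]
Thus $\rho(t)=\|e_0\|_t^2+\Theta(t)$, and $t\Theta(t)$ increases to $\infty$. The vector $w:=(I+t\Sigma)^{-1}e$ satisfies
\begin{equation}\label{eq:w}
t\Sigma w=e-w,\qquad\|e-w\|\le\|e\|,\qquad\|w\|^2+t\|\Sigma^{1/2}w\|^2=\|e\|_t^2 .
\end{equation}
The next lemma shows that, in these norms, the mean step acts like a preconditioned gradient step of bounded length.

\begin{lemma}[Direction of the Mean Step]\label{lem:drift}
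For all $t\ge1$,
\[
-\frac Ct\,\Delta\le\E\ip w\delta\le\frac Ct\big(\|e\|_t^2+\ell^2\big).
\]
\end{lemma}

\begin{proof}
Let $u\in H$ and $a_0,a_1\ge0$ satisfy
\begin{equation}\label{eq:a01}
-\ip g{\Sigma u}+L\|\Sigma u\|\,s\le a_0+a_1s^2\qquad\text{for all }s\ge0 .
\end{equation}
We first show that $\E\ip u\delta\le C(a_0+a_1\ell^2)$.

\step{1}{Reduction to a thin layer}
Put $f(v):=\En(\m+v)-\En(\m)$. Fix $i\ne o$, write $r=r_i$ and $Z=Z^i$, and condition on the other noises. Particle $i$ wins when $f(rZ)<y$, where $y:=\min_{j\ne i}f(r_jZ^j)\le0$. By (G3),
\begin{equation}\label{eq:CM}
\E[\ip u{rZ};f(rZ)<y]\le r^2\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\,\PP\big(f(rZ)<y\le f(rZ-\varepsilon\Sigma u)\big).
\end{equation}
Put $a_\varepsilon:=a_0+\frac L2\varepsilon\|\Sigma u\|^2$. Since $\nabla\En$ is $L$-Lipschitz, \eqref{eq:a01} gives $f(v-\varepsilon\Sigma u)\le f(v)+\varepsilon(a_\varepsilon+a_1\|v\|^2)$. The event in \eqref{eq:CM} is therefore contained in
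\[
E_\varepsilon:=\big\{y-\varepsilon(a_\varepsilon+a_1r^2\|Z\|^2)\le f(rZ)<y\big\}.
\]

\step{2}{Probability of the layer}
Write $Z=\bar Z+\sqrt{b_{d+1}}\,z_1\phi_{d+1}+\sqrt{b_{d+2}}\,z_2\phi_{d+2}$, where $z$ is standard normal in $\mathbb R^2$ and independent of $\bar Z$. Given $\bar Z$, the map $z\mapsto f(rZ)$ has Hessian at least $\nu b_{d+2}r^2I$, by \eqref{eq:garding}.

On the annulus $j-1\le|z|<j$, where $j\in\mathbb N$, the density of $z$ is at most $e^{-(j-1)^2/2}$, and $\|Z\|^2\le\|\bar Z\|^2+b_1j^2$. There the event $E_\varepsilon$ implies, by \eqref{eq:success},
\[
r\le jG\Upsilon,\qquad\Upsilon:=\frac{2(1+|\ip g{\bar Z}|/G)}{\mu\|\bar Z\|^2}.
\]
All moments of $\Upsilon$ are bounded, by (G1). Applying Lemma \ref{lem:area} on each annulus, and then Markov's inequality, we find
\begin{align*}
\PP(E_\varepsilon)&\le\frac{C\varepsilon}{r^2}\sum_{j\ge1}e^{-(j-1)^2/2}\,
\E\big[a_\varepsilon+a_1r^2(\|\bar Z\|^2+b_1j^2);\ r\le jG\Upsilon\big]\\
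&\le\frac{C\varepsilon}{r^2}\Big(a_\varepsilon+a_1r^2\min\{1,(G/r)^6\}\Big).
\end{align*}
Inserting this in \eqref{eq:CM} and summing over $i$ gives $\E\ip u\delta\le C(a_0+a_1\ell^2)$.

\step{3}{Choice of $u$}
For $u=w$, \eqref{eq:basic} and \eqref{eq:w} bound the left-hand side of \eqref{eq:a01} by
\[
t^{-1}\big(-\mu\|e\|^2+L\|e\|(\|e\|_t+s)\big)\le Ct^{-1}\big(\|e\|_t^2+s^2\big).
\]
For $u=-w$ they bound it by $Ct^{-1}(\Delta+s^2)$. Since $\ell^2\le C\Delta$, both inequalities follow.
\end{proof}

\subsection{Proofs of the convergence theorems}
Let $\tau_k:=\inf\{n\ge k:\m_n\notin\Bs\}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\step{1}{The basin captures the leader}
Suppose that $\m_k\in\Bs$. By Lemmas \ref{lem:step}-(1) and \ref{lem:energy}, the variable
\[
G_k^2+\sum_{k\le n<\tau_k}\big(|G_{n+1}^2-G_n^2|+\|\delta_n\|^2\big)
\]
has conditional mean at most $C(G_k^2+\E[\Delta_k-\Delta_\infty\mid\F_k])$. If $\tau_k<\infty$, Lemma \ref{lem:basin} shows that $G_{\tau_k-1}>g_*$ or $\|T\delta_{\tau_k-1}\|>\eta$. In either case the variable exceeds a positive constant. Hence
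\begin{equation}\label{eq:capture}
\PP(\tau_k<\infty\mid\F_k)\le C\big(G_k^2+\Delta_k-\E[\Delta_\infty\mid\F_k]\big)\qquad\text{on }\{\m_k\in\Bs\}.
\end{equation}
Along the subsequence of Theorem \ref{thm:nopremature}, eventually $\m_k\in\Bs$, and $G_k\to0$. By martingale convergence, the right-hand side of \eqref{eq:capture} tends to $0$ along it. The event $\mathcal A:=\bigcup_k\{\tau_k=\infty\}$ therefore satisfies $\limsup_k\PP(\mathcal A\mid\F_k)=1$ almost surely. L\'evy's zero-one law gives $\PP(\mathcal A)=1$, that is, $\PP(\tau_k=\infty)\uparrow1$.

\step{2}{The rate inside the basin}
We claim that, for all $k,n\ge0$,
\begin{equation}\label{eq:local}
\E[\Delta_{k+n};\tau_k>k+n\mid\F_k]\le C\,\Gamma_k\big(\|e_k\|_n^2+\Theta(n)\big).
\end{equation}
The case $n=0$ is clear. Shift time so that $k=0$, assume $\m_0\in\Bs$, and put
\[
\tau:=\tau_0,\qquad u_n:=\E[\Delta_n;\tau>n],\qquad\tilde\rho(n):=\|e_0\|_n^2+\Theta(n).
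\]
Let $I_j$ indicate that some radius at time $j$ lies in $[G_j/K_0,K_0G_j]$, and let $N_n:=\sum_{j<n}I_j$. By Lemma \ref{lem:adapt}, $\Gamma_nq^{-(n-N_n)}C_1^{-N_n}\one_{\{\tau>n\}}$ is a supermartingale. Fix an integer $D>2$ with $q^{D-2}C_1^2\le e^{-1}$. Then
\begin{equation}\label{eq:count}
\PP(\tau>Dn,\ N_{Dn}<2n)\le\Gamma_0e^{-n}.
\end{equation}

For $t\ge1$ we have $\|e'\|_t^2=\|e\|_t^2+2\ip w\delta+\|\delta\|_t^2$ and $1/t\le C\Theta(t)$. Lemmas \ref{lem:step}-(1) and \ref{lem:drift} give
\[
\E\|e'\|_t^2\le(1+C/t)\|e\|_t^2+C\Theta(t)\ell^2 .
\]
By Lemma \ref{lem:energy}, $\E\sum_{j<\tau}\ell_j^2\le N\Psi_0\le C$. Taking $t=n$ and iterating, we obtain
\begin{equation}\label{eq:high}
\E[\|e_j\|_n^2;\tau>j]\le C\tilde\rho(n)\qquad\text{for }j\le Dn .
\end{equation}

By \eqref{eq:basic} and \eqref{eq:w},
\[
\Delta\le\ip gw+n\ip g{\Sigma w}\le\big(L\sqrt{\Delta/\mu}+\sqrt n\,G\big)\|e\|_n .
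\]
Thus $\Delta\le\theta nG^2+C_\theta\|e\|_n^2$ for every $\theta>0$. On $\{\tau>Dn,\ N_{Dn}\ge2n\}$, at least $n$ indices $j\in[n,Dn)$ have $I_j=1$. Since $\Delta_j$ decreases, on this event
\[
\Delta_{Dn}\le\frac1n\sum_{n\le j<Dn}I_j\Delta_j\le\theta\sum_{n\le j<\tau}I_jG_j^2+\frac{C_\theta}n\sum_{j<Dn}\|e_j\|_n^2\one_{\{\tau>j\}} .
\]
By Lemma \ref{lem:step}-(2), the first sum on the right has mean at most $Cu_n$. Choose $\theta$ with $C\theta\le1/(2D)$. Using \eqref{eq:count}, \eqref{eq:high} and $e^{-n}\le C\Theta(n)$, we get
\[
u_{Dn}\le\frac{u_n}{2D}+C\,\Gamma_0\,\tilde\rho(n).
\]
Since $\tilde\rho(Dn)\ge\tilde\rho(n)/D$, induction gives $u_n\le C\Gamma_0\tilde\rho(n)$ when $n$ is a power of $D$. The monotonicity of $u_n$ extends this to all $n$, which proves \eqref{eq:local}.

\step{3}{Conclusion}
We return to the original time. Since $e_k=e_0+\sum_{j<k}s_jZ_j^{J_j}$,
\[
\|e_k\|_n^2\le\Big(1+\sum_{j<k}s_j^2\Big)\Big(\|e_0\|_n^2+\sum_{j<k}\sum_i\|Z^i_j\|_n^2\Big).
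\]
For $K_1\ge1$ let $E_k:=\{\Gamma_k+\sum_{j<k}s_j^2\le K_1\}\in\F_k$. Then \eqref{eq:local} gives
\begin{equation}\label{eq:restart}
\E[\Delta_{k+n};\,E_k,\ \tau_k>k+n]\le C(k,K_1)\,\rho(n)\qquad\text{for all }n\ge0 .
\end{equation}
Choose $k$, and then $K_1$, so that $\Omega_\varepsilon:=E_k\cap\{\tau_k=\infty\}$ has probability at least $1-\varepsilon$. The stated bound follows because $\rho(n)\le(1+kb_1)\rho(k+n)$ and $\Delta_n\le\Delta_0$.

As $\varepsilon$ is arbitrary, $\Delta_\infty=0$ almost surely, and so $\m_n\to x^*$. Then $\E\|\delta_n\|^p\to0$, and \eqref{eq:W} gives $\E W_n\to0$. Hence every particle converges in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\step{1}{The early steps leave an error of size $\rho$}
Since $\m_n\to x^*\ne\m_0$, we can choose $k$ and $K_1$ so that the event
\[
\Omega':=E_k\cap\{\tau_k=\infty\}\cap\Big\{\sum_{j<k}s_j^2\ge1/K_1\Big\}
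\]
has probability at least $1-\varepsilon/2$. Consider the finitely many vectors $e_0/\|e_0\|_t$ and $Z^i_j/\sqrt{\Theta(t)}$, $j<k$. Their Gram matrix for the inner product of $\|\cdot\|_t$ has mean $I$. Because $b_l/(1+tb_l)\le1/t$, each entry has variance at most $2/(t\Theta(t))$, which tends to $0$. With probability tending to $1$ as $t\to\infty$, we therefore have
\[
\|e_k\|_t^2\ge\tfrac12\Big(\|e_0\|_t^2+\Theta(t)\sum_{j<k}s_j^2\Big).
\]
On $\Omega'$ this gives $\|e_k\|_t\ge y$, where $y^2:=\rho(t)/(2K_1)$.

\step{2}{This error persists for a time comparable to $t$}
Work on $E':=E_k\cap\{\|e_k\|_t\ge y\}\in\F_k$. Let $\tau$ be the minimum of $\tau_k$, $k+n$, and the first $j\ge k$ with $\|e_j\|_t<y/2$. For $k\le j<\tau$, convexity of the norm gives
\[
\|e_{j+1}\|_t-\|e_j\|_t\ge Y_j:=\frac{\ip{w_j}{\delta_j}}{\|e_j\|_t},\qquad w_j:=(I+t\Sigma)^{-1}e_j .
\]
By Lemma \ref{lem:drift}, $\E[Y_j\mid\F_j]\ge-C\Delta_j/(ty)$. By Lemma \ref{lem:step}-(1) and \eqref{eq:w}, $\E[Y_j^2\mid\F_j]\le C\Delta_j/t$. Apply Markov's inequality to the drift of $\sum_{k\le j<\tau}Y_j$, and Chebyshev's inequality to its martingale part. With \eqref{eq:restart}, and constants now depending on $k$ and $K_1$, we obtain for $1\le n\le t$
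\[
\PP\big(E',\ \|e_\tau\|_t<y/2\big)\le\frac C{ty^2}\,\E\Big[\sum_{k\le j<\tau}\Delta_j;E'\Big]
\le\frac C{t\rho(t)}\sum_{j<n}\rho(j)\le C\Big(\frac nt\Big)^{1-\vartheta}.
\]
Take $t=K_2n$, with $K_2\ge1$ so large that this is at most $\varepsilon/2$. With probability at least $1-\varepsilon-o(1)$,
\[
\Delta_{k+n}\ge\mu\|e_{k+n}\|_t^2\ge\frac{\mu\,\rho(K_2n)}{8K_1}\ge\frac{\mu\,\rho(k+n)}{8K_1K_2}.\qedhere
\]
\end{proof}

\section{The Truncated Particle System}\label{sec:galerkin}

Let $\m_n^{M,\alpha}$ be the consensus point of Definition \ref{def} with $M$ modes and inverse temperature $\alpha$.

\begin{theorem}[Joint Error Estimate]\label{thm:galerkin}
Let Assumption \ref{ass} hold, and let $\varepsilon>0$. There are $M_0$ and $C_\varepsilon$ such that, for $\alpha=\infty$, all $M\ge M_0$ and all $n\ge0$,
\[
\PP\Big(\En(\m_n^{M,\alpha})-\En_{\min}\le C_\varepsilon\big(\rho(n)+\|(I-P_M)x^*\|^2\big)\Big)\ge1-\varepsilon .
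\]
For each $n$ the same estimate holds for all $\alpha\ge\alpha_0(n,\varepsilon)$, where $\alpha_0(n,\varepsilon)<\infty$ does not depend on $M\ge M_0$.
\end{theorem}

\begin{proof}
\step{1}{Finite horizons}
Drive all schemes by the same noises. For large $M$, including $M=\infty$, the zero-temperature scheme almost surely has no ties. Near a configuration without ties, the Gibbs weights converge uniformly to the indicator of the best particle as $\alpha\to\infty$. Induction on $n$ now gives two almost sure limits for the configuration at a fixed time $n$. As $\alpha\to\infty$ with $M$ large and fixed, it converges to that of the scheme $(M,\infty)$. As $M,\alpha\to\infty$ jointly, with $\alpha=\infty$ allowed, it converges to that of the scheme $(\infty,\infty)$.

\step{2}{The local estimates are uniform in $M$}
Let $\alpha=\infty$, and let $x^*_M$ minimize $\En$ on $V_M$. Then
\begin{equation}\label{eq:cea}
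\mu\|x^*_M-x^*\|^2\le\En(x^*_M)-\En_{\min}\le\tfrac L2\|(I-P_M)x^*\|^2 .
\end{equation}
For large $M$ the leaders lie in $\Lv$, and $x^*_M\in\Bs$. Replace $H,Z,\nabla\En,x^*,\En_{\min}$ by $V_M,P_MZ,P_M\nabla\En,x_M^*,\En(x_M^*)$, and consider the inputs of Section \ref{sec:global}.

Inequalities \eqref{eq:garding} and \eqref{eq:support} restrict to $V_M$. Applied at $x^*_M$, \eqref{eq:support} gives quadratic growth on $\Lv\cap V_M$, so \eqref{eq:basic} holds with $\mu/2$. The last claim of Lemma \ref{lem:basin} holds with $g_*/2$, since truncation changes $G$ on $\Lv$ by at most $C\sqrt{b_{M+1}}$.

Lemmas \ref{lem:slope} and \ref{lem:step}--\ref{lem:drift} use the two modes $\phi_{d+1},\phi_{d+2}$, finitely many moments of $\|Z\|$ and $\|\bar Z\|$, and a positive lower bound on $\Lambda+\kappa_N$. These are uniform for $M\ge M_0$ with $M_0$ large, because the truncated norms increase to the untruncated ones. The lemmas also use upper bounds on $\E\|Z\|^p$ and $\chi$, and lower bounds on $\PP(\|Z\|\le a)$, all of which truncation only improves. Hence \eqref{eq:capture} and \eqref{eq:local} hold with constants independent of $M\ge M_0$.

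\step{3}{Conclusion}
Mark truncated quantities by $M$. For large $M$, a small value of $\Delta^M_k$ implies $\m^M_k\in\Bs$, and then \eqref{eq:capture} bounds the exit probability by $C\Delta^M_k$. By Theorem \ref{thm:main} and Step 1, we can therefore choose $k$, then $K_1$, then $M_0$, so that $\PP(E^M_k,\ \tau^M_k=\infty)\ge1-\varepsilon/4$ for all $M\ge M_0$.

The proof of \eqref{eq:restart} applies with $\|e_0\|_n$ replaced by
\[
\|P_M\m_0-x^*_M\|_n\le\|e_0\|_n+\|x^*-x^*_M\| .
\]
Markov's inequality and \eqref{eq:cea} give the estimate for $\alpha=\infty$, with failure probability at most $\varepsilon/2$.

Every sequence of dimensions has a subsequence that is constant or tends to $\infty$. Step 1 thus shows that, for fixed $n$,
\[
\sup_{M\ge M_0}\PP\big(|\En(\m_n^{M,\alpha})-\En(\m_n^{M,\infty})|>\rho(n)\big)\longrightarrow0\qquad\text{as }\alpha\to\infty .
\]
Increasing $C_\varepsilon$ by one completes the proof.
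\end{proof}

The failure probability $\varepsilon$ cannot be removed for any finite $M$. Nor can \eqref{eq:window} be replaced by the stability condition of \cite{HHK}, which for $\lambda h=1$ reads $\E\|Z\|^2=\sigma^2h\Tr(Q)<1$.

\begin{proposition}[Traps]\label{prop:trap}
Let $\alpha=\infty$. Suppose that, near a point $x^\circ$, the objective equals $\En(x^\circ)+\frac12\ip{\tilde A(x-x^\circ)}{x-x^\circ}$, with $\tilde A$ bounded, self-adjoint and coercive. Assume one of the following.
\begin{enumerate}
\item $M<\infty$, $x^\circ\in V_M$ and $\Lambda<0$.
\item $M=\infty$ and $\E\|Z\|^2<1$.
\end{enumerate}
Then, for every neighborhood of $x^\circ$, the probability that no particle ever leaves it tends to $1$ as the initial positions tend to $x^\circ$.
\end{proposition}

\begin{proof}
We may assume that $\En$ is quadratic everywhere, because the two dynamics agree until a particle leaves a small neighborhood. We measure $e$ and $\Delta$ from $x^\circ$. By the maximal inequality, it suffices to find a nonnegative supermartingale that is small exactly when all particles are close to $x^\circ$. If $\m=x^\circ$, then $\delta=0$ and the supermartingale inequalities below are immediate.

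(2) Here $\Lambda<0$ by Jensen's inequality. The proofs of Lemmas \ref{lem:step} and \ref{lem:energy} use no other part of \eqref{eq:window}, and they apply with $\Bs=H$. From $r_i'\le r_i\|Z^i\|+\|\delta\|$ and Young's inequality, $\E\sum_ir_i'^2\le\sum_ir_i^2+CG\ell$. Thus $\sum_ir_i^2+C\Psi$ is the required supermartingale.

(1) Write $Z$ for $P_MZ$. Put $a:=\sqrt\Delta$, which in $V_M$ is comparable to $\|e\|$ and to $G$, and let $\omega:=\E[a-a']\ge\E[\Delta-\Delta']/(2a)$. The proof of Lemma \ref{lem:step}-(2) is valid in any dimension. It gives $r_i\le C_K\omega$ whenever $r_i\le Ka$.

Every accepted step lies in the ball of radius $Ca$. If $r_i>a$, the density of $r_iZ$ on this ball is comparable to $r_i^{-M}$. Such a particle contributes at most $Ca(a/r_i)^M$ to $\E\|\delta\|$, and it halves $a$ with probability at least $c(a/r_i)^M$. Combining the two ranges of radii, $\E\|\delta\|\le C\omega$. Next,
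\[
\max\{r_i',a'\}^p\le\max\{r_i\|Z^i\|,a\}^p+a^{p-1}\|\delta\| .
\]
Fix $K>1$ with $\E\|Z\|^p+K^{-p}\le1$. The mean of the first term on the right is at most $r_i^p$ if $r_i>Ka$, and at most $a^p+Ca^{p-1}r_i$ otherwise. So $\sum_i\max\{r_i,a\}^p$ increases in mean by at most $Ca^{p-1}\omega$. By concavity, $\E[a^p-a'^p]\ge pa^{p-1}\omega$. Hence $\sum_i\max\{r_i,a\}^p+C'a^p$ is a supermartingale for large $C'$.
\end{proof}

\section{Illustrations}\label{sec:examples}

\subsection{Example 1: Choice of the Spectrum}
Let $\beta_k\asymp k^{-a}$ with $a>1$, and let $|\ip{\m_0-x^*}{\phi_k}|\asymp k^{-s-1/2}$ with $s>0$. Splitting \eqref{eq:rho} at $k=n^{1/a}$ gives
\[
\rho(n)\asymp n^{-\min\{2s,\,a-1\}/a}.
\]
Theorem \ref{thm:lower} applies, so this is the exact order of the energy gap in probability. A fast decay of the spectrum makes high modes slow to correct, while a slow decay pollutes them with noise. The best choice is $a=2s+1$, with rate $n^{-2s/(2s+1)}$.

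\subsection{Example 2: An Inverse Source Problem}
The control problem in \cite[Section 5]{HHK} has the form of Assumption \ref{ass}-(1),(2), with $T$ the inverse Dirichlet Laplacian on $(0,1)$, and uses $\beta_k=k^{-2}$. For the step-function target considered there, the coefficients of the minimizer are $O(k^{-3})$. If those of $\m_0$ are $O(k^{-1})$, then $\rho(n)\asymp n^{-1/2}$. By Theorem \ref{thm:galerkin}, three particles reach an energy gap $O(n^{-1/2}+M^{-5})$ with high probability, using $2n+3$ evaluations.

\subsection{Example 3: A Non-Convex Elliptic Energy}
Let $\mathcal O\subset\mathbb R^3$ be a bounded domain, $H=H^1_0(\mathcal O)$, and
\[
\En(u)=\int_{\mathcal O}\tfrac12|\nabla u|^2+F(u)\,dx .
\]
Let $F\in C^2(\mathbb R)$ be bounded below with bounded second derivative, for instance an asymmetric multi-well potential. Assumption \ref{ass}-(1) holds with $T$ the embedding into $L^4(\mathcal O)$. Suppose that the ground state is unique and nondegenerate. By Remark \ref{rmk:ass} and Theorem \ref{thm:main}, three particles find it almost surely, however many metastable states there are.

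\section{Conclusion}

In infinite dimension, and in the noise interval \eqref{eq:window}, a CBO swarm cannot collapse prematurely. A collapse would have to follow a path of finite length, and such a path cannot end at a critical point. Three particles therefore suffice for exact global optimization. The rate is determined by the covariance spectrum and by the smoothness of the initial error, and the upper bound holds uniformly under Galerkin refinement.

The results have three limitations. The proofs use $\lambda h=1$, and we do not treat smaller drift steps. The constants $C_\varepsilon$, $M_0$ and $\alpha_0$ are not explicit, and $C_\varepsilon$ contains the time needed to find the correct basin, which may be very large. Finally, the range $\E\|Z\|\le1\le\E\|Z\|^2$ lies between Theorem \ref{thm:main} and Proposition \ref{prop:trap}, and the exact threshold for trapping within it remains open.

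\appendix
\section{Gaussian facts and an area bound}\label{app}

We use the following standard facts; see \cite{Bog}.

\begin{itemize}
\item[(G1)] The vector $Z$ has full support, and $\E\|BZ\|^4\le3(\E\|BZ\|^2)^2$ for every bounded linear map $B$ into a Hilbert space. Since $\|Z\|^2\ge b_k(\zeta_1^2+\dots+\zeta_k^2)$ for every $k$, the norm $\|Z\|$ has finite moments of all real orders. This remains true after finitely many coordinates are deleted.
\item[(G2)] If $\xi=\ip uZ$ is standard normal, then $Z=\xi\Sigma u+Z^\perp$, where $\|\Sigma u\|\le\sqrt{b_1}$ and $Z^\perp$ is a centered Gaussian vector independent of $\xi$. By Anderson's inequality, $\PP(\|t\Sigma u+Z^\perp\|\le a)$ is even in $t$ and nonincreasing in $|t|$.
\item[(G3)] By the Cameron--Martin formula, for every Borel set $E$, every $u\in H$ and every $r>0$,
\[
\E[\ip u{rZ};rZ\in E]=r^2\lim_{\varepsilon\downarrow0}\frac{\PP(rZ\in E)-\PP(rZ-\varepsilon\Sigma u\in E)}\varepsilon .
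\]
\end{itemize}

\begin{lemma}\label{lem:area}
If $F\in C^2(\mathbb R^2)$ and $\nabla^2F\succeq aI$ with $a>0$, then the set $\{y-\varepsilon\le F<y\}$ has area at most $2\pi\varepsilon/a$.
\end{lemma}

\begin{proof}
Each level set above the minimum is a closed convex $C^2$ curve. If $\mathbf t$ is its unit tangent, its curvature is $\nabla^2F[\mathbf t,\mathbf t]/|\nabla F|\ge a/|\nabla F|$. The total curvature is $2\pi$, so the integral of $1/|\nabla F|$ along the curve is at most $2\pi/a$. The coarea formula concludes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAG} Y. Akimoto, A. Auger and T. Glasmachers, \emph{Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule}, Proceedings of GECCO, 2018.

\bibitem{BBG} R. Berthier, F. Bach and P. Gaillard, \emph{Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model}, NeurIPS, 2020; arXiv:2006.08212.

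\bibitem{BDP} P. Bianchi, R.-A. Dragomir and V. Priser, \emph{Consensus-based optimization beyond finite-time analysis}, arXiv:2509.12907.

\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{BRV} S. Bonandin, K. Riedl and S. Veneruso, \emph{Strong global convergence of the consensus-based optimization algorithm}, arXiv:2512.10654.

\bibitem{BHW} J. Byeon, S.-Y. Ha and J.-H. Won, \emph{Discrete consensus-based optimization}, arXiv:2403.03430.

\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse, \emph{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci. \textbf{28} (2018), 1037--1066.

\bibitem{FHKM} M. Fornasier, H. Huang, J. Klemenc and G. Malaspina, \emph{From consensus-based optimization to evolution strategies: proof of global convergence}, arXiv:2602.11677.

\bibitem{FKR} M. Fornasier, T. Klock and K. Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim. \textbf{34} (2024), 2973--3004.

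\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang, \emph{Direct search based on probabilistic descent}, SIAM J. Optim. \textbf{25} (2015), 1515--1541.

\bibitem{HJK} S.-Y. Ha, S. Jin and D. Kim, \emph{Convergence and error estimates for time-discrete consensus-based optimization algorithms}, Numer. Math. \textbf{147} (2021), 255--282.

\bibitem{HHK} M. Herty, H. Huang and H. Kouhkouh, \emph{Convergence of time-discrete finite-particle consensus-based optimization in Hilbert spaces}, arXiv:2608.23066.

\bibitem{HM} L. Hodgkinson and M. W. Mahoney, \emph{Multiplicative noise and heavy tails in stochastic optimization}, Proceedings of ICML, 2021.

\bibitem{HK} H. Huang and H. Kouhkouh, \emph{A derivative-free particle method for optimization in Hilbert spaces}, arXiv:2605.31565.

\bibitem{Kes} H. Kesten, \emph{Random difference equations and renewal theory for products of random matrices}, Acta Math. \textbf{131} (1973), 207--248.

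\bibitem{KT} M. Khatab and C. Totzeck, \emph{A consensus-based optimization algorithm using Gaussian processes for global optimization problems in Sobolev spaces}, arXiv:2603.15337.

\bibitem{MFSA} D. Morinaga, K. Fukuchi, J. Sakuma and Y. Akimoto, \emph{Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient}, arXiv:2209.12467.

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci. \textbf{27} (2017), 183--204.

\bibitem{RKGF} K. Riedl, T. Klock, C. Geldhauser and M. Fornasier, \emph{Gradient is all you need?}, arXiv:2306.09778.

\bibitem{Rud} G. Rudolph, \emph{Self-adaptive mutations may lead to premature convergence}, IEEE Trans. Evol. Comput. \textbf{5} (2001), 410--414.

\end{thebibliography}

\end{document}
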